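\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nar}{\mathrm{nar}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\textsc{A $(\log n)^2$ law for mixture order selection\\ with non-Gaussian clusters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Gaussian mixtures are fitted to clusters that are not Gaussian, the selected number of components keeps growing with the sample size $n$. We determine how fast it grows, including the constant, for clusters that are normal scale mixtures with polynomial tails or cusps. With weights, means and variances all estimated, the order selected by BIC is $\kappa(\log n)^2/(2\pi^2)+O_p(\log n\log\log n)$ for an explicit $\kappa$. For $G$ Laplace clusters, $\kappa=G/3$. For $G$ Student clusters, $\kappa=1/\nu$, where $\nu>2$ is the smallest number of degrees of freedom, so the leading term does not depend on the number of clusters. The lower endpoint of the model selection confidence set obeys the same law, and no uniformly valid confidence set can improve on it. These results rest on matching upper and lower bounds showing that the best $k$-component Gaussian mixture has Kullback--Leibler error $\exp\{-\pi\sqrt{2k/\kappa}+O(\log k)\}$.
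\end{abstract}
\smallskip
\noindent\textbf{Keywords:} Finite mixture models, order selection, misspecification, BIC, model selection confidence sets, normal scale mixtures.

\section{Introduction}

Gaussian mixtures are routinely used to approximate densities that are not Gaussian mixtures. A single heavy-tailed or sharply peaked cluster is then represented by several components, and larger samples call for more of them. To interpret a selected order, or a confidence set for it, one needs to know which features of the population it measures.

Most of the theory of order selection assumes that a finite true order exists. This includes consistency of penalized likelihood \citep{keribin,gvh}, minimax estimation \citep{gn} and finite-sample confidence bounds \citep{wrb}. Under misspecification, \citet{ccb} prove that the posterior number of components diverges, without giving a rate. \citet{cf} take as their target the order minimizing $\KL(k)$, the Kullback--Leibler divergence from the truth to the $k$-component model. They quantify selection uncertainty by a Model Selection Confidence Set (MSCS) built from the statistic of \citet{vuong}. Their analysis fixes the largest candidate order, and leaves open how $\KL(k)$ decreases and where the set lies once that cap no longer binds. The closest approximation result is due to \citet{mwy}, who determine up to constant factors the order needed to approximate classes of location mixtures by mixtures with a fixed common variance. With free variances, upper bounds are available for smooth densities \citep[see, e.g.,][]{krv}. We know of no published sharp rate for approximating even one Student or Laplace density by such mixtures.

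This paper answers both questions for finite mixtures of normal scale mixtures. We find $\KL(k)$ up to a power of $k$. We then show that three quantities equal $\kappa(\log n)^2/(2\pi^2)$ to first order: the BIC order, the lower endpoint of the MSCS, and the largest lower bound that a uniformly valid procedure can report. Every cusp of the density contributes its own term to $\kappa$. The polynomial tails together contribute a single term, because one sequence of wide components can serve all clusters at once.

Our upper bound adapts the Blaschke product method of \citet{newman} and \citet{ganelius}. Related root-exponential rates are known for quadrature \citep{andersson} and for exponential sums \citep{bh}. The lower bound is an alternation argument in the manner of de la Vall\'ee Poussin, and uses the count of zeros of Gaussian sums due to \citet{kmv}. Two further constructions are needed. One merges the tails of different clusters into a single curve of Gaussians. The other is an oscillating perturbation that converts the upper bound into a lower bound with the same constant.

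\section{Setting and confidence set construction}

Let $X_1,\dots,X_n$ be i.i.d.\ with density
\begin{equation}\label{eq:h}
h(x)=\sum_{c=1}^G\int_0^\infty\phi(x;m_c,v)\,Q_c(dv).
\end{equation}
Here $\phi(\cdot;\mu,v)$ is the $N(\mu,v)$ density, the centers $m_c$ are distinct, and the $Q_c$ are nonzero measures on $(0,\infty)$ whose masses sum to one. We use the following conditions, in which $b>0$ is a constant.
\begin{itemize}
\item[(C1)] For each $c$, either $Q_c$ has a density $q_c(v)\asymp v^{(s_c-1)/2}$ near zero, with $s_c>0$, or $Q_c(0,v]\le\exp(-v^{-b})$ for small $v$. In the second case we put $s_c=\infty$.
\item[(C2)] For each $c$, one of two alternatives holds. In the first, $Q_c$ has a density $q_c$ for large $v$ that extends analytically to a right half-plane, where $v^{1+\nu_c/2}q_c(v)$ tends to a positive constant as $|v|\to\infty$, with $\nu_c>2$. In the second, $Q_c[v,\infty)\le\exp(-v^b)$ for large $v$, and we put $\nu_c=\infty$.
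\item[(C3)] With $\nu=\min_c\nu_c$, the constant $\displaystyle\kappa:=\frac1\nu+\sum_{c=1}^G\frac1{2s_c+1}$ is positive.
\end{itemize}
A finite $s_c$ describes a cusp of order $s_c$ at $m_c$, and a finite $\nu_c$ describes a tail of order $|x|^{-1-\nu_c}$. Under C1--C2, $h$ is positive and bounded and has finite variance. Throughout,
\[
L=\log n,\qquad k_n=\frac{\kappa L^2}{2\pi^2}.
\]

Let $\M_k$ be the set of all densities $\sum_{j\le k}\pi_j\phi(\cdot;\mu_j,\sigma_j^2)$ with $\pi_j\ge0$, and let
\[
\KL(k)=\inf_{f\in\M_k}\int h\log(h/f).
\]
The log-likelihood $\ell(f)=\sum_i\log f(X_i)$ is unbounded on $\M_k$ for $k\ge2$, so estimation requires a restriction.
\begin{itemize}
\item[(C4)] The estimate $\hat f_k$ maximizes $\ell$ over the set $\M_{k,n}$ of members of $\M_k$ with all $\sigma_j\ge1/n$. The candidate orders are $1,\dots,k_{\max}$, where $k_{\max}/L^2\to\infty$ and $\log k_{\max}=o(L)$.
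\end{itemize}
The BIC order $\hat k$ maximizes $\ell(\hat f_k)-(3k-1)L/2$. With $d_i=\log\hat f_{\hat k}(X_i)-\log\hat f_k(X_i)$, the MSCS of \citet{cf} is
\[
\hat\Gamma=\{\hat k\}\cup\{k\le k_{\max}:V(\hat k,k)\le z_\alpha\},\qquad
V(\hat k,k)=\frac{\sum_id_i-\delta_n(\hat k,k)}{\{\sum_i(d_i-\bar d)^2\}^{1/2}}.
\]
Here $z_\alpha$ is the upper normal $\alpha$-quantile, and $\delta_n$ is the AIC correction $3(\hat k-k)$ or the BIC correction $3(\hat k-k)L/2$.

We call a confidence set \emph{honest} if, for every $n$ and under every finite Gaussian mixture, it contains the order of that mixture with probability at least $1-\alpha$. Honest sets cannot give a nontrivial upper bound on the order \citep{donoho}, so we study lower endpoints. Following Donoho's neighborhood principle, we also consider a set based on goodness of fit. Write $f(J)=\int_Jf$, let $\mathbb P_n$ be the empirical measure, and let
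\[
d(f,g)=\sup_{J\text{ interval}}\big|\sqrt{f(J)}-\sqrt{g(J)}\big|,\qquad
t_n=\frac{\sqrt2+\sqrt{\log\{n(n+1)/\alpha\}}}{\sqrt n}.
\]
The set is $\tilde\Gamma=\{k:d(\mathbb P_n,f)\le t_n\text{ for some }f\in\M_k\}$. It needs no restriction on the variances.

\paragraph{Notation.} Inequalities are asserted for large $n$. The letter $C$ denotes a constant independent of $n$, which may change from line to line. We write $x\preceq y$ for $x\le L^Cy$, with $C$ depending only on $h$. We put $\phi_v=\phi(\cdot;0,v)$. A \emph{Gaussian sum} is a finite combination of Gaussian densities with positive coefficients. For nonnegative functions, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use the standard bounds
\[
H^2(f,g)\le\|f-g\|_1,\quad H^2\Big(\sum f_i,\sum g_i\Big)\le\sum H^2(f_i,g_i),\quad \big|\sqrt{f(J)}-\sqrt{g(J)}\big|\le H(f,g),
\]
the last for any measurable $J$.

\section{Asymptotic decay of the Kullback--Leibler divergence}

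This section is deterministic, and $n$ may be any large real number.

\begin{theorem}\label{thm:kl}
Assume C1--C3. Then, as $k\to\infty$,
\[
\KL(k)=\exp\big\{-\pi\sqrt{2k/\kappa}+O(\log k)\big\}.
\]
The same formula holds for $\inf_{f\in\M_k}H^2(f,h)$.
\end{theorem}

The proof uses two lemmas and two propositions. If $\nu<\infty$, translate so that $m_c=0$ for one cluster with $\nu_c=\nu$. Let $\eta=L^{-3}$, let $v_0$ be the least power of two exceeding $L^{\max(10,2/b)}$, and put
\[
S=\{w\in\mathbb C:|w|\ge L^{-4},\ |\arg w|\le\pi/2-\eta\}.
\]
For real $x$ and $|\arg v|\le\pi/2-\eta$ we have $|v|\Re\{(x-\mu)^2/v\}\ge\eta x^2/4-5|\mu|^2/\eta$. Hence
\begin{equation}\label{eq:gauss}
|\phi(x;\mu,v)|\le C|v|^{-1/2}\exp\{-\eta x^2/(8|v|)\}
\end{equation}
if $\mu=0$, and also if $\mu$ is complex and bounded and $|v|\ge1/\eta$.

\begin{lemma}\label{lem:quad}
Fix $r>0$ and let $w_1=n^{1/(2r)}$. Let $Q$ be a finite positive measure on $[1,w_1]$, and put $M=\int w^rdQ$. There is a positive measure $Q'$ on $[1,w_1]$, with at most $L^2/(8\pi^2r)+CL\log L$ atoms, such that every $F$ analytic near $S$ satisfies
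\[
\Big|\int F\,d(Q-Q')\Big|\le Mn^{-1/2}\sup_S|F|.
\]
\end{lemma}

\begin{proof}
Put $\epsilon=n^{-1/2}L^{-4}$ and $\rho(t)=2\pi^{-2}\{\log(1/\epsilon)-rt\}_+$. Define $t_1<\dots<t_N$ by $\int_{-\log L}^{t_i}\rho=i$, with $N$ as large as possible. Then $N=L^2/(4\pi^2r)+O(L\log L)$. Let
\[
\omega(w)=\prod_i(w+e^{t_i}),\qquad B(w)=\omega(w)^{-1}\prod_i(w-e^{t_i}).
\]
We have $-\log|B(e^t)|=\sum_i\psi(t-t_i)$, where $\psi(t)=\log\coth(|t|/2)$ is even and has integral $\pi^2/2$. Replace $\psi$ by $\min(\psi,\log L)$, whose total variation is $2\log L$. The sum is then within $2\log L$ of the corresponding integral against $\rho$ over $[-\log L,\infty)$. For $t\ge0$, removing the truncation and extending the integral to $\mathbb R$ changes it by $O(1)$. Since $(\psi*\rho)(t)\ge\log(1/\epsilon)-rt$, we obtain $|B(w)|\le CL^2\epsilon w^r$ for $w\ge1$.

Let $p_F$ be the polynomial of degree less than $N$ that interpolates $F\omega$ at the points $e^{t_i}$. For $w\in[1,w_1]$, Hermite's formula gives
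\[
F(w)-\frac{p_F(w)}{\omega(w)}=\frac{B(w)}{2\pi i}\oint\frac{F(z)\,dz}{B(z)(z-w)},
\]
where the contour is the boundary of $S\cap\{|z|\le L^3\epsilon^{-1/r}\}$. On this contour each of the $O(L^2)$ factors of $B$ has modulus $1-O(L^{-3})$, so $|B|\ge1/2$. Also $\oint|dz|/|z-w|=O(L)$. The interpolation error is therefore at most $CL^{-1}n^{-1/2}w^r\sup_S|F|$.

Gauss quadrature for $Q/\omega$ yields a positive $Q'$, with at most $\lceil N/2\rceil$ atoms, that integrates every $p_F/\omega$ as $Q$ does. With $M'=\int w^rdQ'$,
\[
\Big|\int F\,d(Q-Q')\Big|\le CL^{-1}n^{-1/2}(M+M')\sup_S|F|.
\]
Apply this to $F(w)=w^r(1+w/w_1)^{-r}$. This function is bounded by $n^{1/2}$ on $S$ and lies between $2^{-r}w^r$ and $w^r$ on $[1,w_1]$. We get $2^{-r}M'\le M+C(M+M')/L$. Thus $M'\le CM$, and the lemma follows.
\end{proof}

The next lemma replaces the tails of all clusters by a mixture along one curve $v\mapsto(\mu(v),v)$.

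\begin{lemma}\label{lem:merge}
There is a function $h^\circ$, with $\|h-h^\circ\|_1\le n^{-2}$, of the form
\begin{equation}\label{eq:dec}
h^\circ(x)=g_0(x)+\sum_{c:s_c<\infty}\int_0^{1/v_0}\phi(x;m_c,v)q_c(v)\,dv+\int_{v_0}^\infty\phi(x;\mu(v),v)q_\infty(v)\,dv.
\end{equation}
Here $g_0$ is a Gaussian sum with $O(L\log L)$ terms and variances at least $1/v_0$, and it is bounded away from zero on compact sets. The last term is absent if $\nu=\infty$. Otherwise $q_\infty(v)\asymp v^{-1-\nu/2}$, and $\mu$ is bounded and analytic on $\Re v>L^3/4$ and real on the real axis. All bounds are uniform in $n$.
\end{lemma}

\begin{proof}
\emph{The curve.} Suppose $\nu<\infty$. Let $a=1+\nu/2$ and $M_l=\sum_{c:\nu_c<\infty}m_c^lq_c$, and write $\|F\|_t=\sup_{\Re v>t}|v^aF(v)|$. By C2, $v^aM_0(v)$ tends to some $A_0>0$.

Let $\mathcal B_t$ be the convex set of pairs $P=(P_0,P_1)$ that are analytic on $\Re v>t$, real on the real axis, and satisfy $\max_{e=0,1}\|P_e-M_e\|_t\le A_0/4$. For such a pair put $\mu=P_1/P_0$ and $\Delta_l=P_0\mu^l-M_l$. For $t$ above a fixed constant, $|v^aP_0-A_0|\le A_0/2$. Thus there is a constant $K\ge1$ with $|\mu|\le K$ and $\|\Delta_l\|_t\le CK^l$, and $P\mapsto\Delta_l$ is Lipschitz with constant $C(l+1)K^l$. Define
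\[
\mathcal R_e(P)=\sum_{j\ge0}\frac{(-2\partial_v)^j\Delta_{2j+e}}{(2j+e)!},\qquad T(P)_e=P_e-\mathcal R_e(P),\qquad e=0,1.
\]
The difference $T(P)_e-M_e$ involves only the terms with $j\ge1$. For $t\ge\tau$, Cauchy's estimate gives $\|\partial_v^jF\|_{t+\tau}\le2^aj!\tau^{-j}\|F\|_t$. So for a large constant $\tau$, the map $T$ sends $\mathcal B_t$ into $\mathcal B_{t+\tau}$ with Lipschitz constant at most $1/2$. Start from $(M_0,M_1)$ and apply $T$ a total of $\lceil L^2\rceil$ times. The resulting pair is analytic on $\Re v>CL^2$ and satisfies $\|\mathcal R_e(P)\|_{CL^2}\le C2^{-L^2}$. Take $q_\infty=P_0$ and $\mu=P_1/P_0$.

Expand in the mean, use $\partial_x^2\phi_v=2\partial_v\phi_v$, and integrate by parts in $v$. The Cauchy estimates make all series absolutely convergent, and we obtain
\begin{align*}
\int_{v_0}^\infty\Big\{q_\infty\phi(\cdot;\mu(v),v)-\sum_{c:\nu_c<\infty}q_c\phi(\cdot;m_c,v)\Big\}dv
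&=\sum_{l\ge0}\frac{(-1)^l}{l!}\int_{v_0}^\infty\Delta_l\,\phi_v^{(l)}\,dv\\
&=\int_{v_0}^\infty(\mathcal R_0\phi_v-\mathcal R_1\phi_v')\,dv+\sum_{l\ge0}\gamma_l\phi_{v_0}^{(l)}.
\end{align*}
The last integral has $L^1$ norm $O(2^{-L^2})$. The boundary coefficients satisfy
\[
|\gamma_l|\le\sum_{i\ge0}\frac{2^{i+1}|\partial_v^i\Delta_{l+2i+2}(v_0)|}{(l+2i+2)!}\le Cv_0^{-a}\frac{K^l}{l!}.
\]

\emph{Intermediate variances.} Split $(1/v_0,v_0]$ into $O(\log L)$ dyadic blocks $(v,2v]$. The contribution of one block of one cluster is the convolution of $\phi_v$ with a positive measure. That measure has mass $O(n^{-4})$ outside $m_c\pm3\sqrt{vL}$.

If $\nu<\infty$, subtract $\sum_l\gamma_l\phi^{(l)}_{v_0}$ from the last block of the cluster at the origin. With $v=v_0/2$, the result is the convolution of $\phi_v$ with
\[
\int_0^v\phi_w\,q_c(v+w)\,dw-\sum_l\gamma_l\phi_v^{(l)}.
\]
By Cauchy's estimate with radius $2K$, the second term is at most $Cv^{-a}\phi_v(x)e^{2K|x|/v}$ in absolute value. For $|x|\le3\sqrt{vL}$, the range $w\ge v(1-1/L)$ shows that the first term is at least $C^{-1}v^{1-a}\phi_v(x)/L$. The difference is therefore positive on this interval, and its $L^1$ norm outside is $O(n^{-4})$.

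In every block, restrict the measure to its interval and replace it by its $N$-point Gauss quadrature. This is the moment matching method of \citet{gv}. Since $\|\phi_v^{(l)}\|_1\le\sqrt{l!}\,v^{-l/2}$, Taylor's theorem bounds the $L^1$ error by $C(9L)^N/\sqrt{(2N)!}$. This is at most $n^{-4}$ when $N$ is a large multiple of $L$.

Let $g_0$ be the sum of these approximations. For a fixed block of positive mass, they converge in $L^1$ and are uniformly Lipschitz, so they converge uniformly. This gives the lower bound on $g_0$. Finally, discard $v\le1/v_0$ when $s_c=\infty$, and $v>v_0$ when $\nu_c=\infty$. The discarded mass is $O(e^{-L^2})$.
\end{proof}

We call $\tilde h$ \emph{admissible} if it is obtained from \eqref{eq:dec} by multiplying each $q_c$ and $q_\infty$ by a measurable function with values in $[1/2,3/2]$.

\begin{proposition}\label{prop:up}
For every admissible $\tilde h$ there is a Gaussian sum $g$, with at most $k_n+CL\log L$ terms, such that $H^2(g,\tilde h)\preceq1/n$. Its variances are $\succeq n^{-2/(2s+1)}$, where $s=\min_cs_c$.
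\end{proposition}

\begin{proof}
We treat the integrals in \eqref{eq:dec} separately, and write $\tilde q$ for the modified mixing density.

For the tail, let $r=\nu/4$ and $v=v_0w$. The part $w>n^{2/\nu}$ has mass $\preceq1/n$ and is discarded. Apply Lemma~\ref{lem:quad} to the measure $v^r\tilde q(v)dv$, for which $M\preceq1$, and to $F=v^{-r}\phi(x;\mu(v),v)$. By \eqref{eq:gauss}, the pointwise error $e(x)$ satisfies $|e(x)|\preceq n^{-1/2}(1+|x|)^{-1-\nu/2}$. For $|x|\le n^{1/\nu}$, the function being approximated is $\succeq(1+|x|)^{-1-\nu}$. The contribution to $H^2$ is thus
\[
\preceq\int_{|x|\le n^{1/\nu}}e(x)^2(1+|x|)^{1+\nu}dx+\int_{|x|>n^{1/\nu}}|e(x)|\,dx\preceq1/n.
\]

For a cusp, let $r=(2s_c+1)/4$ and $v=1/(v_0w)$. Apply the lemma to the measure $v^{-1/4}\tilde q(v)dv$ and to $F=v^{1/4}\phi(x;m_c,v)$. Again $M\preceq1$, and the discarded part $w>n^{1/(2r)}$ of this measure has mass $\preceq n^{-1/2}$. Since $|v|\le L^{-6}$ for $w\in S$, \eqref{eq:gauss} gives
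\[
|e(x)|\preceq n^{-1/2}|x-m_c|^{-1/2}\exp\{-L^2(x-m_c)^2\}.
\]
Add $g_0/G$ to the function and to its approximation. The integrand of $H^2$ is then at most $Ce(x)^2$ for $1/n\le|x-m_c|\le1$, and at most $|e(x)|$ elsewhere. The contribution is again $\preceq1/n$.

The quantities $L^2/(8\pi^2r)$, over the tail and the cusps, add up to $k_n$.
\end{proof}

The lower bound allows exceptional sets, which will be needed for BIC. A \emph{test interval} is one of the form $\{x:\xi\le\pm(x-m_c)\le\xi(1+1/L)\}$ with $\xi>0$.

\begin{proposition}\label{prop:low}
Fix $A\ge0$, and let $f$ be a Gaussian sum with $k$ terms. Suppose that every test interval $J$ has a measurable subset $J'$ with $|J'|\ge|J|/2$ and
\[
\big|\sqrt{f(J')}-\sqrt{h(J')}\big|\le L^An^{-1/2}.
\]
Then $k\ge k_n-C_AL\log L$. In particular, this holds if $H(f,h)\le L^An^{-1/2}$.
\end{proposition}

\begin{proof}
A nonzero real linear combination of $N$ Gaussian densities with distinct variances has at most $2(N-1)$ real zeros \citep{kmv}. Perturbing the variances shows that any combination of $N$ Gaussian densities has at most $2(N-1)$ sign changes. We construct an admissible $\tilde h$ that oscillates around $h$ about $4k_n$ times.

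\emph{Oscillating functions.} Let $\epsilon=L^\beta n^{-1/2}$, where $\beta$ is a large constant chosen last. The exponents hidden in $\preceq$ will not depend on $\beta$. To the tail, if $\nu<\infty$, and to each cusp, attach the following quantities:
\[
\begin{array}{llll}
\text{tail:}& p=1/2+\nu/4,& r=\nu/4,& [y_1,y_2]=[L^\beta,\epsilon^{-1/r}],\\[2pt]
\text{cusp:}& p=1/4,& r=-(2s_c+1)/4,& [y_1,y_2]=[\epsilon^{-1/r},L^{-\beta}].
\end{array}
\]
In each case define, for $|\arg y|\le\pi$,
\begin{gather*}
\Theta(t)=\frac2\pi\Big(t\log\frac1\epsilon-\frac{rt^2}2\Big),\qquad
\chi(y)=\exp\{-(y_1/y)^{1/4}-(y/y_2)^{1/4}\},\\
U(y)=\epsilon y^{-p}\chi(y)e^{i\Theta(\log y)}.
\end{gather*}
If $\theta=\arg y$, then $|\chi(y)|\le\chi(|y|)^{1/2}$ and $|e^{i\Theta(\log y)}|=(\epsilon|y|^r)^{2\theta/\pi}$. For $|y|\in[y_1,y_2]$ we have $\epsilon\le\epsilon|y|^r\le1$. Outside this range, $\chi^{1/4}$ absorbs any fixed power of $y_1/|y|$ or $|y|/y_2$. As $\epsilon^{-2\eta}\le2$, it follows that
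\begin{equation}\label{eq:U}
|U(y)|\le\begin{cases}C|y|^{-p-r}\chi(|y|)^{1/4},&-\pi/2-\eta\le\theta\le\pi,\\ C\epsilon|y|^{-p},&-2\eta\le\theta\le\pi.\end{cases}
\end{equation}

\emph{Their mixing densities.} Let $\mathcal C$ be the contour formed by the arc $|\zeta|=1$, $|\arg\zeta|\le\pi/2+\eta$, and the two outward rays from its ends, oriented upward. For $0\le\arg v\le\pi/2-\eta$ put
\[
u(v)=\sqrt{\frac{2\pi}v}\;\frac1{2\pi i}\int_{\mathcal C}e^\zeta U(v\zeta)\,d\zeta .
\]
Since $U$ is analytic and rapidly decreasing, Laplace inversion in the variable $1/v$ gives
\[
U(x^2/2)=\int_0^\infty\phi_v(x)u(v)\,dv,\qquad x\ne0.
\]
On the rays $|e^\zeta|\le e^{-\eta|\zeta|/2}$, so \eqref{eq:U} yields
\begin{equation}\label{eq:u}
|u(v)|\preceq|v|^{-1/2-p-r}\ \text{ throughout},\qquad |u(v)|\preceq\epsilon|v|^{-1/2-p}\ \text{ if }\arg v=\pi/2-\eta.
\end{equation}
The first bound is $|v|^{-1-\nu/2}$ for the tail and $|v|^{(s_c-1)/2}$ for a cusp.

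For large $\beta$, $u$ is negligible outside its range in \eqref{eq:dec}. For the tail and $|v|\le v_0$, either $|\zeta|\ge L^5$ or $|v\zeta|\le L^{-8}y_1$, and so $|u(v)|\preceq e^{-L^2/8}|v|^{-1/2}$. For a cusp and $v\ge1/v_0$, we have $|v\zeta|\ge L^8y_2$, and so $|u(v)|\preceq e^{-L^2/8}v^{-3/2}$.

We index these functions by $\infty$ for the tail and by $c$ for a cusp. Placing $u_\infty$ along the curve produces the error
\[
E(x)=\int_{v_0}^\infty\{\phi(x;\mu(v),v)-\phi_v(x)\}u_\infty(v)\,dv.
\]
Move the path to the arc $|v|=v_0$ followed by the ray $\arg v=\pi/2-\eta$. On the new path $|u_\infty|\preceq\epsilon|v|^{-1/2-p}$. Differentiating in the mean and using \eqref{eq:gauss}, we see that the expression in braces is $\preceq|v|^{-1}\exp\{-\eta x^2/(16|v|)\}$ in modulus. Therefore
\begin{equation}\label{eq:E}
|E(x)|\preceq\epsilon(1+|x|)^{-2-\nu/2}.
\end{equation}

By \eqref{eq:u}, there is $\lambda=L^{-C}$, with $C$ independent of $\beta$, such that adding $\lambda\Re u_c$ to $q_c$ and $\lambda\Re u_\infty$ to $q_\infty$ gives an admissible $\tilde h$. It satisfies $\|\tilde h-h-\lambda W\|_1\le2n^{-2}$, where
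\[
W(x)=\Re\Big\{\sum_{c:s_c<\infty}U_c\big((x-m_c)^2/2\big)+U_\infty(x^2/2)+E(x)\Big\}.
\]

\emph{Counting sign changes.} Consider one cusp, or the tail with center $0$. On $[\log y_1,\log y_2]$ we have $0\le\Theta'\le L$, and $\Theta$ increases by $L^2/(4\pi|r|)+O(L\log L)$. Write $y=(x-m_c)^2/2$. Each side of the center thus carries $L^2/(4\pi^2|r|)-O(L\log L)$ disjoint test intervals on which $y\in[y_1,y_2]$ and $\cos\Theta(\log y)$ is alternately at least $1/2$ and at most $-1/2$. Over all cusps and the tail, this gives $4k_n-O(L\log L)$ intervals, in at most $2G+2$ separated alternating runs.

Let $J$ be one of them, at distance $\xi$ from its center. Since $\chi\ge e^{-2}$ on $[y_1,y_2]$, the corresponding term of $W$ has magnitude at least $C^{-1}\epsilon\xi^{-2p}$ on $J$. Near a cusp this is at least $C^{-1}\epsilon L^{\beta/4}$, while the other terms are $\preceq\epsilon$. In the tail, $\xi\ge L^{\beta/2}$, and the other terms are $\preceq\epsilon\xi^{-2p-1}$ by \eqref{eq:E} and the decay of $\chi$. So for large $\beta$, $W$ has the sign of $\cos\Theta$ on $J$, and
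\[
|W(J')|\ge C^{-1}\epsilon\xi^{1-2p}/L .
\]
In both cases $\xi^{1-2p}\ge C^{-1}\epsilon$, so errors of order $n^{-2}$ are negligible, and $h(J)+\tilde h(J)\le C\xi^{2-4p}$. Hence $\sqrt{\tilde h(J')}-\sqrt{h(J')}$ has the sign of $\cos\Theta$ and has magnitude $\succeq L^\beta n^{-1/2}$.

Let $g$ approximate $\tilde h$ as in Proposition~\ref{prop:up}. Choose $\beta$ so that the last magnitude exceeds $H(g,\tilde h)+L^An^{-1/2}$. Then $g(J')-f(J')$ has the sign of $\cos\Theta$ for each of these intervals. Counting the sign changes of $g-f$ gives
\[
4k_n-O(L\log L)\le2(k+k_n+CL\log L),
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Apply Proposition~\ref{prop:up} to $h^\circ$ and normalize $g$, which at most doubles $H(g,h)$. Put $f=(1-1/n)g+\phi_n/n$. Then $H^2(f,h)\preceq1/n$ and $\log(h/f)\le2L+x^2/(2n)$. The elementary inequality $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$ gives
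\[
\int h\log(h/f)\le CLH^2(f,h)+\frac Cn\int x^2h\preceq\frac1n.
\]
Replacing $n$ by $nL^C$, we obtain mixtures
\begin{equation}\label{eq:fn}
f_n\in\M_{k^+,n},\qquad k^+=\lceil k_n+CL\log L\rceil,\qquad n\int h\log(h/f_n)\to0.
\end{equation}
Conversely, if $k<k_n-CL\log L$, Proposition~\ref{prop:low} gives $\int h\log(h/f)\ge H^2(f,h)>1/n$ for every $f\in\M_k$. Solving $k=k_n\pm CL\log L$ gives $L=\pi\sqrt{2k/\kappa}+O(\log k)$.
\end{proof}

\section{Asymptotic behavior of BIC and of the MSCS}

By Theorem~\ref{thm:kl}, $\KL(k)$ is positive and tends to zero, so the KL-optimal candidate order diverges with $k_{\max}$. We now show that the order supported by the data is $k_n$, however $k_{\max}$ is chosen within C4.

\begin{theorem}\label{thm:bic}
Assume C1--C4. There is a constant $C$ such that, with probability tending to one,
\[
\Big|\hat k-\frac{\kappa}{2\pi^2}(\log n)^2\Big|\le C\log n\,\log\log n .
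\]
\end{theorem}

Isolated observations can give likelihood gains of order $L$ per component, which is the order of the penalty. To obtain the constant, we must separate the components that earn such gains from those that approximate $h$. Call a component \emph{narrow} if $|\mu_j-m_c|>L^6\sigma_j$ for every $c$, and let $\nar(f)$ be the number of narrow components of $f$. As in \citet{gvh}, the next bound relies on local entropy.

\begin{lemma}\label{lem:lik}
There is $\vartheta<3/2$ such that, with probability tending to one, the following hold for all $k\le k_{\max}$ and all $f\in\M_{k,n}$:
\begin{align}
\ell(f)-\ell(h)&\le-C^{-1}nH^2(f,h)+\vartheta L\,\nar(f)+Ck\log(kL),\label{eq:L1}\\
\ell\{(f+h)/2\}-\ell(h)&\le CkL.\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}
Take $R=L^Cn^{1/\nu}$ such that all observations lie in $I=[-R,R]$ with probability tending to one. Choose $\lambda\in(1/2,1)$ with $\vartheta:=(1+1/\nu)/\lambda<3/2$.

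\emph{Discretization.} Call a component \emph{retained} if $\pi_j\ge n^{-7}$, $\sigma_j\le n^6$ and $|\mu_j|\le R+L\sigma_j$. The others contribute at most $n^{-5}$ to $f$ on $I$. For a retained component, round $\log\pi_j$ and $\log\sigma_j$ to multiples of $L^{-5}$, and then round $\mu_j$ to a multiple of $L^{-5}\bar\sigma_j$. Bars denote rounded values. With $z_j=(x-\bar\mu_j)/\bar\sigma_j$, the component equals
\[
\bar\pi_j\phi(x;\bar\mu_j,\bar\sigma_j^2)\exp(a_{j0}+a_{j1}z_j+a_{j2}z_j^2),\qquad|a_{jl}|\le CL^{-5}.
\]
Restrict it to $|z_j|\le L$, replace the exponential by its Taylor polynomial of degree $\lceil L\rceil$, and round the $a_{jl}$ to multiples of $n^{-7}$. Let $f^\circ$ be $n^{-3}$ plus the sum of these terms. Then $f\le f^\circ\le f+2n^{-3}$ on $I$.

The \emph{type} of $f$ is the list of its rounded triples, each marked as narrow or not. A narrow component has $\preceq n^{1+1/\nu}$ possible triples, and any other has $\preceq1$. So there are at most $L^{Ck}n^{m(1+1/\nu)}$ types with at most $k$ entries, of which $m$ are narrow. Each type yields at most $n^{21k}$ functions $f^\circ$, whose logarithms differ by at most $CL^{-3}$. Since $\int_I(f^\circ+h)/2\le1+n^{-2}$, Markov's inequality and a union bound prove \eqref{eq:L2}.

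\emph{Local covering.} Fix a type and an integer $t\ge0$. Let $\mathcal F$ consist of the $f^\circ$ arising from mixtures of this type with $t\le nH^2(f,h)<t+1$, and put $\varrho^2=4(t+1)/n$. We use the inequality
\[
x^{1-\lambda}y^\lambda\le(1-\lambda)x+\lambda y-(1-\lambda)(\sqrt x-\sqrt y)^2 .
\]
Extending $f^\circ$ by $f$ outside $I$, we find that every $g\in\mathcal F$ satisfies
\begin{equation}\label{eq:aff}
\int_Ih^{1-\lambda}g^\lambda\le1+\frac2{n^2}-\frac{(1-\lambda)t}{2n},\qquad\int_I(\sqrt g-\sqrt h)^2\le\varrho^2 .
\end{equation}

Fix $g_*\in\mathcal F$ and use the norm $\|u\|^2=\int_Iu^2/g_*$. The differences $g-g_*$ have norm at most $5\varrho$ and lie in a linear space of dimension $N\le CkL$. Their orthonormal coordinates are polynomials of degree at most $\lceil L\rceil$ in the at most $3k$ variables $a_{jl}$. Cut each coordinate at thresholds spaced $\varrho/(L\sqrt N)$ apart, avoiding the finitely many values attained. By the theorem of \citet{warren}, $M$ real polynomials of degree at most $\Delta$ in $p\le M$ variables have at most $(4e\Delta M/p)^p$ strict sign patterns. Thus $\mathcal F$ splits into at most $(kL)^{Ck}$ cells of diameter at most $\varrho/L$.

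\emph{One cell.} Fix a member $g_1$ of a cell. For $g$ in that cell put
\[
Z_g=\prod_i(g/h)^\lambda(X_i)\,1\{X_i\in I\},\qquad w=\lambda\log(g/g_1),\qquad\omega=h^{1-\lambda}g_1^\lambda1_I .
\]
Bound the maximum of $\exp\{\sum_iw(X_i)\}$ over the cell by its $\ell^L$ norm. H\"older's inequality and $(n^{21k})^{1/L}=e^{21k}$ then give
\[
\mathbb E\max_gZ_g\le e^{21k}\max_g\Big\{\Big(\int\omega\Big)^{1-1/L}\Big(\int\omega e^{Lw}\Big)^{1/L}\Big\}^n .
\]
Since $|Lw|\le1$, the arithmetic--geometric mean inequality bounds the expression in braces by
\[
\int\omega(1+w+Lw^2)\le\int_Ih^{1-\lambda}g^\lambda+L\int\omega w^2 .
\]
From $\omega\le2g_1+2(\sqrt h-\sqrt{g_1})^2$ we get $\int\omega w^2\le C\|g-g_1\|^2+C\varrho^2L^{-6}\le C\varrho^2/L^2$. With \eqref{eq:aff}, this shows that $\mathbb E\max_gZ_g\le\exp\{22k-(1-\lambda)t/3\}$.

Apply Markov's inequality to $\max_g Z_g$ at the level
\[
\exp\{-(1-\lambda)t/4+m(1+1/\nu)L+C'k\log(kL)\}.
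\]
For large $C'$, the failure probabilities summed over cells, types, $t$, $m$ and $k$ tend to zero. When all observations lie in $I$, we have $\lambda\{\ell(f)-\ell(h)\}\le\log Z_{f^\circ}$. This proves \eqref{eq:L1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bic}]
By \eqref{eq:fn} and Pinsker's inequality, the laws of the sample under $f_n$ and $h$ have total variation distance tending to zero. In particular $\ell(f_n)-\ell(h)\to0$ in probability. Write $\hat f=\hat f_{\hat k}$. Comparing the BIC of $\hat k$ with that of $k^+$ gives, with probability tending to one,
\[
\ell(\hat f)-\ell(h)\ge\tfrac32(\hat k-k^+)L-1 .
\]
Together with \eqref{eq:L1}, this yields
\begin{equation}\label{eq:basic}
C^{-1}nH^2(\hat f,h)+\tfrac32(\hat k-k^+)L\le\vartheta L\,\nar(\hat f)+C\hat k\log(\hat kL).
\end{equation}
Since $\nar(\hat f)\le\hat k$, $\vartheta<3/2$ and $\log(k_{\max}L)=o(L)$, we first obtain
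\begin{equation}\label{eq:crude}
\hat k\le CL^2,\qquad nH^2(\hat f,h)\le CL^3,\qquad|\ell(\hat f)-\ell(h)|\le CL^3 .
\end{equation}

Call $[\mu_j-L\sigma_j,\mu_j+L\sigma_j]$ the \emph{zone} of a component. If the zone of a narrow component meets a test interval $J$ at distance $\xi$ from its center, then $L^6\sigma_j\le2\xi+L\sigma_j$. That zone therefore has length at most $6\xi L^{-5}$. Removing all narrow zones from $J$ leaves a set $J'$ with $|J'|\ge|J|/2$, on which the narrow components have mass at most $2e^{-L^2/2}$.

By \eqref{eq:crude}, the sum of the other components of $\hat f$ satisfies the hypothesis of Proposition~\ref{prop:low} with $A=2$. Hence $\hat k-\nar(\hat f)\ge k^-:=k_n-CL\log L$, which gives the lower bound on $\hat k$. Substituting $\nar(\hat f)\le\hat k-k^-$ in \eqref{eq:basic} gives
\[
(\tfrac32-\vartheta)(\hat k-k^-)L\le\tfrac32(k^+-k^-)L+CL^2\log L,
\]
which gives the upper bound.
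\end{proof}

\begin{theorem}\label{thm:sets}
Assume C1--C4 and fix $\alpha\in(0,1)$. There is a constant $C$ such that the following hold.
\begin{itemize}
\item[(a)] Every honest set $\Gamma$ satisfies $\liminf_n\mathbb P(\min\Gamma\le k_n+CL\log L)\ge1-\alpha$.
\item[(b)] The set $\tilde\Gamma$ is honest, and $\mathbb P(\min\tilde\Gamma\ge k_n-CL\log L)\to1$.
\item[(c)] With either correction, the MSCS satisfies $\mathbb P(|\min\hat\Gamma-k_n|\le CL\log L)\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Under $f_n$, the event $\min\Gamma\le k^+$ has probability at least $1-\alpha$. By \eqref{eq:fn}, its probability under $h$ differs by $o(1)$.

(b) A binomial proportion satisfies $\mathbb P(|\sqrt{\hat p}-\sqrt p|\ge t)\le2e^{-nt^2}$ \citep{okamoto}. Under a density $f$, apply this to the $n(n+1)/2$ intervals whose endpoints are quantiles of orders $i/n$. Any interval lies between two such intervals, the inner one possibly empty, whose probabilities differ by at most $2/n$. So $d(\mathbb P_n,f)>t+\sqrt{2/n}$ has probability at most $n(n+1)e^{-nt^2}$, which proves honesty. Under $h$, the same bound gives $d(\mathbb P_n,h)\le2t_n$ with probability tending to one. Every accepted $f$ then has $d(f,h)\le3t_n\le Ln^{-1/2}$, and Proposition~\ref{prop:low} applies.

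(c) Since $\hat k\in\hat\Gamma$, it remains to show that small orders are rejected. The statements below hold with probability tending to one, simultaneously for all $f=\hat f_k$ with $k\le\hat k$. Put $T=nH^2(f,h)$ and $D=\max_i\{-\log f(X_i)\}$. We first show that
\begin{equation}\label{eq:D}
D\preceq(1+T)^{2/\nu}.
\end{equation}

We may assume $D\ge4L^2$. Each retained component, in the sense of Lemma~\ref{lem:lik}, is then at least $\sqrt D$ standard deviations from the observation attaining $D$. Thus $\sqrt D\sigma_j\le2R+L\sigma_j$. The zones of these components therefore have total length at most $a=8L^4R/\sqrt D$, and $f\le n^{-2}$ on the rest of $I$.

Suppose $a\le a_0:=1/(8\|h\|_\infty)$. The empirical distribution function has uniform error $O_p(n^{-1/2})$ and there are $O(L^2)$ zones, so the zones contain at most $n/4$ observations. Since $f\le n$, this gives $\ell(f)\le-nL$, contradicting $\ell(f)\ge\ell(\phi_1)\ge-Cn$. So $a>a_0$, which proves \eqref{eq:D} when $\nu=\infty$.

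Now let $\nu<\infty$. If $a>R/3$, then $D\preceq1$. Otherwise at least half of $[a,3a]$ lies outside the zones. This part has $h$-mass at least $C^{-1}a^{-\nu}$ and $f$-mass at most $1/n$. Hence $a^{-\nu}\le C(1+T)/n$, which again gives \eqref{eq:D}.

Put $e_i=\log(h/f)(X_i)$ and $\Lambda=\sum_ie_i$. Since $\mathbb P\{X_1\in I,\ h(X_1)<n^{-2}\}\le2Rn^{-2}$, we may assume that all $h(X_i)\ge n^{-2}$. Then $\max_i|e_i|\preceq(1+T)^{2/\nu}$. For real $t$,
\[
t^2\le C(1+|t|)\log\cosh(t/2),\qquad2\log\cosh(t/2)=t+2\log\{(1+e^{-t})/2\}.
\]
Summing over $t=e_i$ and using \eqref{eq:L2}, we obtain
\[
\sum_ie_i^2\preceq(1+T)^{2/\nu}(\Lambda+CL^3).
\]
For $k=\hat k$ the right side is $\preceq1$, by \eqref{eq:crude}.

Fix $A\ge2$ and let $k<k_n-C_AL\log L$. Proposition~\ref{prop:low} gives $T\ge L^{2A}$, and \eqref{eq:L1} then gives $\Lambda\ge C^{-1}T$. The numerator of $V(\hat k,k)$ is $\Lambda+O(L^3)$. Its squared denominator is at most $\sum_id_i^2\preceq\Lambda^{1+2/\nu}$. Thus $V(\hat k,k)\succeq L^{A(1-2/\nu)}$, with a hidden exponent independent of $A$. For large $A$ this exceeds $z_\alpha$, so all these orders are rejected.
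\end{proof}

Conditions C1 and C2 concern only very small and very large variances. In between, the $Q_c$ are arbitrary, and Gaussian clusters are allowed. Analyticity in C2 is used only to merge the tails. The restriction $\nu>2$ is needed for $\KL(k)$ to be finite. The particular floor in C4 is not essential: the proofs apply to any floor on $\sigma_j$ between $1/n$ and $L^{-C}n^{-1/(2s+1)}$, where $s=\min_cs_c$ and $C$ is large. Part (c) locates the MSCS and does not assert that it is honest.

\section{Examples}

\paragraph{Student clusters.} A Student cluster has $q_c(v)\propto v^{-1-\nu_c/2}e^{-b_c/v}$ for some $b_c>0$, so C2 holds and $s_c=\infty$. For any finite mixture of such clusters with distinct centers and all $\nu_c>2$,
\[
\frac{\hat k}{(\log n)^2}\longrightarrow\frac1{2\pi^2\min_c\nu_c}\qquad\text{in probability}.
\]
The limit does not involve the number of clusters, their weights or their separation. The ratio $(\log n)^2/(2\pi^2\hat k)$ is a consistent estimator of the tail index.

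\paragraph{Laplace clusters.} Here $Q_c$ is proportional to an exponential law, so $s_c=1$ and $\nu_c=\infty$. With $G$ clusters, $\hat k/(\log n)^2\to G/(6\pi^2)$ in probability. Laplace mixtures are the synthetic example of \citet{ccb}. By Proposition~\ref{prop:low}, any posterior on Gaussian mixtures that contracts at a Hellinger rate $L^An^{-1/2}$ must concentrate on orders at least $GL^2/(6\pi^2)-O(L\log L)$. More generally, a symmetric variance-gamma cluster with shape $a>1/2$ contributes $1/(4a-1)$ to $\kappa$.

\section{Discussion and future directions}

For the densities considered here, the order chosen by BIC is governed in large samples by the heaviest tail and by the cusps. Theorem~\ref{thm:sets} shows that this growth is not a defect of the penalty. A test with finite-sample validity rejects all orders appreciably below the BIC order, and no honest procedure can reliably exclude appreciably more. A procedure intended to count clusters must therefore tolerate detectable lack of fit, merge components, or use other component densities.

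The results are asymptotic and concern global maximizers of the likelihood. The remainder depends on $h$, including the number of clusters, and it can dominate at practical sample sizes. For instance, $k_n$ is only about $2.4$ when $\nu=4$ and $n=10^6$. The second-order term, the fluctuations of $\hat k$ and the upper endpoint of the MSCS remain to be determined. So do the constants for skewed clusters and for multivariate clusters with different shape matrices, whose tails need not merge as they do in Lemma~\ref{lem:merge}.

\end{document}
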